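\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ls}{\mathcal{L}}
\newcommand{\psp}{\mathfrak{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ep}{\vartheta}
\newcommand{\trans}[1]{[\![#1]\!]}
\newenvironment{pf}{\par\noindent\textbf{Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{A Short Proof of Robust Completeness for Finite-State Abstractions
of Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Robust Completeness}
\institute{}
\maketitle

\begin{abstract}
Consider a discrete-time stochastic system with locally Lipschitz
coefficients, observed on a bounded domain with rectangular labels. The robust
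completeness theorem of Meng and Liu says that it has a finite-state
abstraction which is in turn abstracted by a slightly more perturbed copy of
the system. The perturbation of the copy is bounded in mean and may depend on
the current noise. We give a short proof, valid for every noise with a finite
first moment. We round the state and the noise to finitely many values, and
admit a transition row if it is obtained by moving the resulting successor
points within a fixed budget. Soundness and completeness then take one
triangle inequality each, and the rows form explicit polytopes. These polytopes
can be replaced by finite unions of interval constraints, but in general not by
a single interval Markov chain.

\keywords{Stochastic systems \and Finite-state abstraction \and Robust
completeness \and $\ls_1$-perturbation \and Coupling}
\end{abstract}

\section{Introduction}

A sound abstraction contains every behaviour of a system, but it may contain
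many others. Robust completeness limits the excess: each behaviour of the
abstraction must occur in a slightly perturbed system. Liu \cite{liu} obtained
such abstractions for deterministic systems by absorbing the discretization
error into the perturbation.

Stochastic systems are often abstracted by interval Markov chains (IMCs)
\cite{lab,dc}. Meng and Liu \cite[Theorem~4]{ml} carried robust completeness
over to this setting. Given intensities $0\le\ep_1<\ep_2$, their theorem places
a finite-state system between the system with point-mass perturbations of
intensity $\ep_1$ and the system with $\ls_1$-perturbations of intensity
$\ep_2$. Their proof encloses the Gaussian transition laws by interval analysis
and covers the enclosure with reference Gaussians. It then passes from
Wasserstein distance to total variation and back, with factors that depend on
the number of cells. A sequel \cite{ml2} treats control synthesis, tightens the
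inequalities of this analysis, and observes that the noise need not be
Gaussian.

Other work uses transition sets that are not intervals. Gracia et al.\
\cite[Definition~5.1, Proposition~5.2]{gbllm} enlarge a nominal interval model
by a transport budget, with the distance between cells as the cost, and prove
soundness. Partitions of the noise space are used in \cite{sk,gl1}. Gracia and
Lahijanian \cite{gl2} show that set-valued abstractions give asymptotically
exact finite-horizon probabilities, for compactly supported noise and bounded
transition densities, and that interval abstractions lack this guarantee. That
result concerns limits of probabilities, whereas robust completeness asks for
exact equality of transition rows.

Our contribution is a direct proof of the theorem of Meng and Liu. We take the
transport budget from \cite{gbllm} and the partition of the noise from
\cite{sk}, and we measure the cost from a successor \emph{point} to a cell. A
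perturbation then gives a transport plan, which is soundness, and a transport
plan gives a perturbation, which is completeness. Two further ideas are
standard: driving two systems with the same noise (see \cite{ta} for couplings
in verification), and describing transport from a finitely supported law by a
finite program (see \cite{mek}). The proof needs no estimate for Gaussian laws,
no duality and no comparison of metrics. It is complete in
Sections~\ref{sec:sound} and~\ref{sec:thm} and uses no outside result beyond
elementary measure theory.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:sound} builds the
abstraction and proves soundness. Section~\ref{sec:complete} proves the theorem
and then discusses satisfaction probabilities and interval constraints.
Section~\ref{sec:conc} concludes. The appendix contains only the proofs for
these two additional topics.

\smallskip\noindent\textbf{Notation}: We write $|\cdot|$ for the infinity norm
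and for the operator norm it induces, and
$\operatorname{dist}(y,A)=\inf_{z\in A}|y-z|$. The probability vectors on a
finite set $Q$ form the simplex $\psp(Q)$. Their total variation distance is
$\|\theta-\theta'\|_1=\sum_j|\theta_j-\theta'_j|$.

\section{Preliminaries}\label{sec:pre}

\subsection{Perturbed stochastic systems}

We study the equation
\begin{equation}\label{E:sys}
X_{t+1}=F(X_t,w_t)+\ep\xi_t,\qquad F(x,w):=f(x)+b(x)w,
\end{equation}
where $f:\R^n\to\R^n$ and $b:\R^n\to\R^{n\times k}$ are locally Lipschitz. The
$w_t$ are independent copies of a random vector $w$ with $\E|w|<\infty$; in
\cite{ml}, $w$ is standard Gaussian. The matrix $b(x)$ may have any rank. The
working space $\W\subset\R^n$ is bounded, and its complement $\Delta$ is
absorbing. A map $L:\R^n\to2^\Pi$ labels the states with atomic propositions
from a finite set $\Pi$.

\begin{definition}\label{def:sys}
The Markov system $\X=(\R^n,\trans{\T},\Pi,L)$ with \emph{$\ls_1$-perturbations
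of intensity $\ep$} has as $\trans{\T}$ all Markov kernels $\T$ with the
following properties. For $x\in\Delta$, $\T(x,\Delta)=1$. For $x\in\W$,
$\T(x,\cdot)$ is the law of $F(x,w)+\ep\xi$ for some random vector $\xi$,
defined jointly with $w$, such that $\E|\xi|\le1$. For \emph{point-mass
perturbations}, $\xi$ must also be nonrandom.
\end{definition}

The perturbation may thus depend on the current noise. This is how it is used
in \cite{ml}, where the perturbed laws fill a Wasserstein neighbourhood.
Remark~\ref{rem:indep} shows that the theorem requires it.

\subsection{Robust abstractions}

As in \cite{ml}, the labels are rectangular. A \emph{box} is a product of
bounded intervals of positive length.

\medskip\noindent\textbf{Assumption 1.} \emph{The set $\W$ is a finite disjoint
union of boxes, and $L$ is constant on each box and on $\Delta$.}\medskip

A \emph{rectangular partition} $Q=(q_1,\dots,q_N,q_{N+1})$ consists of such
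boxes $q_1,\dots,q_N$ and the cell $q_{N+1}=\Delta$. Subdividing the boxes
makes their diameters as small as we wish. The state-level relation $\alpha$
sends a point to its cell. The measure-level relation $\gamma_\alpha$ sends a
law $\nu$ to the vector $(\nu(q_j))_j$. A finite-state Markov system
$\I=(Q,\trans{\Theta},\Pi,L)$ is a collection $\trans{\Theta}$ of stochastic
matrices on $Q$, with the inherited labels. For these relations,
\cite[Definition~7]{ml} reads as follows.

\begin{definition}\label{def:abs}
Consider the equalities
\begin{equation}\label{E:match}
\T(x,q_j)=\Theta_{ij},\qquad j=1,\dots,N+1.
\end{equation}
We write $\X\preceq_{\gamma_\alpha}\I$ if for every $i$, $x\in q_i$ and
$\T\in\trans{\T}$, some $\Theta\in\trans{\Theta}$ satisfies \eqref{E:match}. We
write $\I\preceq_{\gamma_\alpha^{-1}}\X$ if for every $i$, $x\in q_i$ and
$\Theta\in\trans{\Theta}$, some $\T\in\trans{\T}$ satisfies \eqref{E:match}.
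\end{definition}

We specify $\trans{\Theta}$ by \emph{row sets} $R_1,\dots,R_N\subseteq\psp(Q)$.
It consists of all matrices whose $i$th row lies in $R_i$ for $i\le N$ and whose
last row is $(0,\dots,0,1)$. For $x\in\Delta$, \eqref{E:match} then always
holds.

\begin{remark}
In \cite{ml}, the mass that leaves $\W$ is collected on the boundary, which
stands for $\Delta$. This does not change the probabilities in
\eqref{E:match}, so our results apply to those modified kernels as well.
\end{remark}

\section{Soundness of Transport Abstractions}\label{sec:sound}

\subsection{Construction}

We first replace the nominal successors of a whole cell by one random vector
with finitely many values.

\begin{lemma}\label{lem:round}
Let $\eps>0$. There is a finitely valued measurable function $\hat w$ of $w$
such that, for every sufficiently fine rectangular partition and any points
$c_i\in q_i$, the random vectors $Y_i:=F(c_i,\hat w)$ satisfy
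\begin{equation}\label{E:key}
\E|F(x,w)-Y_i|\le\eps\qquad\text{for all } x\in q_i,\ i\le N.
\end{equation}
\end{lemma}

\begin{pf}
Let $\Lambda$ bound $|b|$ and the Lipschitz constants of $f$ and $b$ on the
compact set $\overline\W$. If the boxes have diameter at most $\eta$, then
\begin{align*}
\E|F(x,w)-Y_i|
&=\E\bigl|f(x)-f(c_i)+(b(x)-b(c_i))w+b(c_i)(w-\hat w)\bigr|\\
&\le\Lambda\eta\,(1+\E|w|)+\Lambda\,\E|w-\hat w|.
\end{align*}
Make the last term at most $\eps/2$ by rounding $w$ to a fine grid inside a
large cube and to $0$ outside it. Then take $\eta$ small.
\end{pf}

Fix such data, with boxes of diameter at most $\eps$. Let $A_1,\dots,A_M$ be the
events of positive probability on which $\hat w$ takes its different values.
Put $a_m=\PP[A_m]$, let $y_{im}$ be the value of $Y_i$ on $A_m$, and let
\[
d_{imj}:=\operatorname{dist}(y_{im},q_j),\qquad j=1,\dots,N+1.
\]

\begin{definition}
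For $i\le N$ and $r\ge0$, let $R_i(r)$ be the set of vectors $\theta$ for which
there is a \emph{plan} $\pi=(\pi_{mj})\ge0$ with
\begin{equation}\label{E:plan}
\sum_j\pi_{mj}=a_m,\qquad \sum_m\pi_{mj}=\theta_j,\qquad
\sum_{m,j}\pi_{mj}\,d_{imj}\le r.
\end{equation}
\end{definition}

The plan moves mass $\pi_{mj}$ from the point $y_{im}$ into the cell $q_j$, and
the last sum is its cost. As a linear image of a polytope, $R_i(r)$ is a
polytope in $\psp(Q)$.

\subsection{Soundness}

A perturbation gives a plan.

\begin{proposition}\label{prop:sound}
Let $i\le N$, $x\in q_i$, and $X'=F(x,w)+\ep\xi$ with $\E|\xi|\le1$. Then
$(\PP[X'\in q_j])_j\in R_i(\ep+\eps)$.
\end{proposition}

\begin{pf}
Put $\pi_{mj}=\PP[A_m\cap\{X'\in q_j\}]$. This plan has the required marginals.
On $A_m\cap\{X'\in q_j\}$ we have $d_{imj}\le|X'-Y_i|$. Hence, by
\eqref{E:key},
\[
\sum_{m,j}\pi_{mj}d_{imj}\le\E|X'-Y_i|
\le\E|X'-F(x,w)|+\E|F(x,w)-Y_i|\le\ep+\eps.
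\]
\end{pf}

\section{Robust Completeness of Transport Abstractions}\label{sec:complete}

\subsection{The main theorem}\label{sec:thm}

Conversely, a plan gives a perturbation.

\begin{proposition}\label{prop:complete}
Let $i\le N$, $\theta\in R_i(r)$ and $\ep\ge r+2\eps$. There is a random vector
$Z$ with $\PP[Z\in q_j]=\theta_j$ for all $j$ such that, for every $x\in q_i$,
we can write $Z=F(x,w)+\ep\xi$ with $\E|\xi|\le1$.
\end{proposition}

\begin{pf}
Take a plan $\pi$ for $\theta$, and points $z_{mj}\in q_j$ with
$|z_{mj}-y_{im}|\le d_{imj}+\eps$. On $A_m$, use fresh randomness to choose $j$
with probability $\pi_{mj}/a_m$, and set $Z=z_{mj}$. Then
$\PP[Z\in q_j]=\sum_m\pi_{mj}=\theta_j$. By \eqref{E:plan} and \eqref{E:key},
\[
\E|Z-F(x,w)|\le\E|Z-Y_i|+\E|Y_i-F(x,w)|\le(r+\eps)+\eps\le\ep.
\]
Take $\xi=(Z-F(x,w))/\ep$.
\end{pf}

\begin{theorem}\label{thm:main}
Let $f$ and $b$ be locally Lipschitz, let $\E|w|<\infty$, and let Assumption~1
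hold. Given $0\le\ep_1<\ep_2$, let $\X_1$ have point-mass or
$\ls_1$-perturbations of intensity $\ep_1$, and let $\X_2$ have
$\ls_1$-perturbations of intensity $\ep_2$. Then there are a rectangular
partition $Q$ and a system $\I=(Q,\trans{\Theta},\Pi,L)$, whose row sets are
polytopes, such that
\begin{equation}\label{E:main}
\X_1\preceq_{\gamma_\alpha}\I,\qquad\I\preceq_{\gamma_\alpha^{-1}}\X_2.
\end{equation}
\end{theorem}

\begin{pf}
Carry out the construction with $\eps=(\ep_2-\ep_1)/4$. Choose any row sets with
\begin{equation}\label{E:between}
R_i(\ep_1+\eps)\subseteq R_i\subseteq R_i(\ep_1+2\eps),
\end{equation}
for instance the polytopes $R_i=R_i(\ep_1+\eps)$.
Proposition~\ref{prop:sound} shows that each $R_i$ is nonempty and that the
first relation holds.

Given $\Theta\in\trans{\Theta}$, apply Proposition~\ref{prop:complete} to its
$i$th row, with $r=\ep_1+2\eps$ and $\ep=\ep_2$. Let $\T(x,\cdot)$ be the law
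of the resulting $Z$ for $x\in q_i$, $i\le N$, and let $\T(x,\cdot)=\delta_x$
for $x\in\Delta$. This kernel is constant on each box, hence measurable. It
belongs to $\X_2$ and satisfies \eqref{E:match} for all $i$ and all $x\in q_i$.
\end{pf}

\begin{remark}
The abstraction is explicit. Its data are the $M$ weights $a_m$, the $NM$
points $y_{im}$, and their distances to the cells. If no finite description is
wanted, the plans can be dropped too. Let $R_i$ consist of all rows that $\X_1$
produces from $q_i$. A row produced from $x'$ with perturbation $\xi'$ is
reproduced from $x$ by $\ep_2\xi=F(x',w)-F(x,w)+\ep_1\xi'$, whose mean norm is
at most $\ep_1+2\eps$.
\end{remark}

\begin{remark}
The number of cells never enters our estimates. In the arXiv text of
\cite{ml}, the mesh $\eta$ must satisfy
$2\eta+N^2\eta^3(\sqrt{2N}+2)+\kappa\le\ep_2-\ep_1$, where $\kappa>0$ is an
enclosure error. Since $N$ grows like $\eta^{-n}$, the left side as printed
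does not tend to $0$ with $\eta$ when $n\ge2$.
\end{remark}

\begin{remark}\label{rem:indep}
The theorem fails if $\xi$ must be independent of $w$. Take $\W=[-1,1)$, $f=0$,
$b(x)=2+x$ and $w$ standard Gaussian, and let $x'<x$ lie in one box. A centred
interval has the largest Gaussian mass among its translates. For independent
$\xi$ this gives
\[
\PP[b(x)w+\ep_2\xi\in\W]\le\PP[b(x)w\in\W]<\PP[b(x')w\in\W].
\]
So the unperturbed row of $x'$, which every sound abstraction contains, cannot
be reproduced from $x$.
\end{remark}

\subsection{Satisfaction probabilities}

Let $\I$ have the row sets $R_i=R_i(\ep_1+\eps)$. Fix a box $q$, an initial law
$\nu_0$ with $\nu_0(q)=1$, and a Borel set $\Psi\subseteq(2^\Pi)^\omega$ of
traces. For $\ell=1,2$, let $S_\ell$ be the set of probabilities of $\Psi$ over
the Markov processes that start from $\nu_0$ and use a kernel of $\X_\ell$ at
each time.

The sequence of cells visited by a Markov process need not be Markov. We
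therefore use the decision-process semantics of \cite{sva}. A process on $Q$ is
\emph{admissible} if it starts at $q$ and, after each history of positive
probability ending in $q_i$, its next state has as its law the $i$th row of some
matrix in $\trans{\Theta}$. Let $S_\I$ be the set of probabilities of $\Psi$
over admissible processes.

\begin{corollary}\label{cor:prob}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] $S_1\subseteq S_\I\subseteq S_2$ for every Borel $\Psi$.
\item[(ii)] If $\Psi$ is $\omega$-regular, in particular an LTL property, then
$S_\I$ is a compact interval. Moreover, there is a system $\I'$ on a finer
partition, depending on $\Psi$, that satisfies \eqref{E:main} and whose
time-varying Markov chains, started in any cell inside $q$, have $S_\I$ as
their set of satisfaction probabilities.
\end{enumerate}
\end{corollary}

\begin{remark}
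The corresponding statement \cite[Corollary~3]{ml} uses Markov chains on the
original partition and also asserts that $S_1$ and $S_2$ are compact. For Markov
chains we prove the inclusions only after the refinement in (ii), and we do not
claim that compactness. It can fail for $S_2$. Take $\W=[-2,2)$, $f=b=0$ and
$\ep_2=1/2$, and let $\Psi$ say that $X_1\in[-2,-1)$. Then $S_2=[0,1/2)$.
Neither point affects Theorem~\ref{thm:main}.
\end{remark}

\subsection{Interval constraints}

An \emph{interval row set} has the form
$\{\theta\in\psp(Q):\check\theta\le\theta\le\hat\theta\}$, and an IMC has one
such set for each row. The row sets constructed in \cite{ml} are finite unions
of total variation balls. The room left in \eqref{E:between} gives that form
too.

\begin{corollary}\label{cor:int}
In Theorem~\ref{thm:main}, the polytopes can be replaced by
\begin{enumerate}
\item[(i)] finite unions of total variation balls, or finite unions of interval
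row sets with rational bounds;
\item[(ii)] the row sets of a single IMC, provided that $\ep_1=0$, $w$ is
standard Gaussian, and $bb^T$ is invertible on $\overline\W$.
\end{enumerate}
\end{corollary}

In general a single IMC is not enough, so the theorem needs a more general
collection of matrices. A related limitation of intervals is described in
\cite{gl2}.

\begin{example}\label{ex:imc}
Let $\W=[-1,1)^2$, with a different label on each of its four half-open
quadrants. Let $w$ be a scalar standard Gaussian and
$F(x,w)=(w,(x_2-x_1)/4)$. If $0\le\ep_1<\ep_2\le0.06$, then no IMC on any
rectangular partition satisfies \eqref{E:main}.
\end{example}

Both corollaries and the example are proved in Appendix~\ref{sec:app}.

\section{Conclusion}\label{sec:conc}

Robust completeness rests on the single estimate \eqref{E:key}. Once it holds,
perturbations and transport plans can be converted into each other at an
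arbitrarily small extra cost, and the plans form a polytope. We have treated
verification only, and have not tried to minimize the number of cells or of
noise values. It would be useful to know how small both can be for a given gap
$\ep_2-\ep_1$.

\begin{thebibliography}{99}

\bibitem{bk} Baier, C., Katoen, J.-P.: Principles of Model Checking. MIT Press
(2008)

\bibitem{dc} Dutreix, M., Coogan, S.: Specification-guided verification and
abstraction refinement of mixed monotone stochastic systems. IEEE Trans.
Autom. Control \textbf{66}(7) (2021)

\bibitem{gbllm} Gracia, I., Boskos, D., Lahijanian, M., Laurenti, L., Mazo Jr.,
M.: Efficient strategy synthesis for switched stochastic systems with
distributional uncertainty. arXiv:2212.14260

\bibitem{gl1} Gracia, I., Lahijanian, M.: Beyond interval MDPs: tight and
efficient abstractions of stochastic systems. arXiv:2507.02213 (2025)

\bibitem{gl2} Gracia, I., Lahijanian, M.: On the optimality of uncertain MDP
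abstractions. arXiv:2604.13377 (2026)

\bibitem{lab} Lahijanian, M., Andersson, S.B., Belta, C.: Formal verification
and synthesis for discrete-time stochastic systems. IEEE Trans. Autom. Control
\textbf{60}(8) (2015)

\bibitem{liu} Liu, J.: Robust abstractions for control synthesis: completeness
via robustness for linear-time properties. In: HSCC (2017)

\bibitem{ml} Meng, Y., Liu, J.: Robustly complete finite-state abstractions for
verification of stochastic systems. arXiv:2205.01854 (2022)

\bibitem{ml2} Meng, Y., Liu, J.: Robustly complete finite-state abstractions
for control synthesis of stochastic systems. arXiv:2303.05566 (2023)

\bibitem{mek} Mohajerin Esfahani, P., Kuhn, D.: Data-driven distributionally
robust optimization using the Wasserstein metric: performance guarantees and
tractable reformulations. Math. Program. \textbf{171} (2018)

\bibitem{sva} Sen, K., Viswanathan, M., Agha, G.: Model-checking Markov chains
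in the presence of uncertainties. In: TACAS. LNCS, vol. 3920, pp. 394--410.
Springer (2006)

\bibitem{sk} Skovbekk, J., Laurenti, L., Frew, E., Lahijanian, M.: Formal
abstraction of general stochastic systems via noise partitioning.
arXiv:2309.10702 (2023)

\bibitem{ta} Tkachev, I., Abate, A.: On approximation metrics for linear
temporal model-checking of stochastic systems. In: HSCC (2014)

\end{thebibliography}

\appendix
\section{Remaining Proofs of Section \ref{sec:complete}}\label{sec:app}

\noindent\textbf{Proof of Corollary \ref{cor:prob}.}
The boxes have diameter at most $\eps$. For $j\le N$, every point of $q_j$ can
therefore serve as $z_{mj}$ in Proposition~\ref{prop:complete}, and the point
may be chosen at random. We use this freedom to store memory.

(i) Let $X$ be a process of $\X_1$. Given a history of cells ending in a box
$q_i$, the law of $\alpha(X_{t+1})$ is an average of rows produced from points of
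$q_i$. It lies in $R_i$, which is closed and convex. So $\alpha(X)$ is
admissible, and it has the same trace as $X$. Hence $S_1\subseteq S_\I$.

Now take an admissible process. To each history $h$ that ends in a box, assign a
point $z_h$ of that box, using distinct points for distinct histories of the
same length. At time $t\ge1$ and state $z_h$, where $h$ is a history up to time
$t$ of positive probability, apply Proposition~\ref{prop:complete} to the row
prescribed after $h$. Use $z_{hq_j}$ as the landing point in $q_j$ for $j\le N$.
At time $0$ do the same from every point of $q$, with $h=(q)$. At all other
states of $\W$ take $\xi=0$, and on $\Delta$ stay in place. These are measurable
kernels of $\X_2$. By induction, at times $t\ge1$ before its exit from $\W$ the
resulting Markov process sits at the point assigned to its own history of cells.
Its sequence of cells thus has the given law, and $S_\I\subseteq S_2$.

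(ii) Form the finite Markov decision process whose actions at $q_i$ are the
vertices of $R_i$, with $\Delta$ absorbing, as in \cite{sva}. Admissible
processes are its state processes under randomized history-dependent schedulers.
We use the following standard fact \cite[Section~10.6]{bk}: in a finite Markov
decision process, the least and greatest probabilities of an $\omega$-regular
property are attained by deterministic finite-memory schedulers. Call these
probabilities $s_-$ and $s_+$, so that $S_\I\subseteq[s_-,s_+]$.

Choose $K$ at least the combined number of memory states of the two schedulers,
for every initial box. Cut each box into $K$ smaller boxes. In $\I'$, a small box
inside $q_i$ admits every probability vector whose sums over the old cells form
a vector in $R_i$. Then $\I'$ satisfies \eqref{E:main}, by
Proposition~\ref{prop:sound} and the freedom in the landing points.

Let the index of a small box record the memory state, with disjoint sets of
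indices for the two schedulers. From time $1$ on, one matrix of $\I'$ then runs
both schedulers. At time $0$, use a convex combination of their first rows. The
resulting Markov chains attain every value in $[s_-,s_+]$. Conversely, by
convexity, every Markov chain of $\I'$ started inside $q$ projects to an
admissible process of $\I$. Both sets of probabilities therefore equal
$[s_-,s_+]$. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Corollary \ref{cor:int}.}
Let $D>0$ bound all the $d_{imj}$. We first show that
\begin{equation}\label{E:stable}
\theta\in R_i(r),\ \theta'\in\psp(Q)\quad\Longrightarrow\quad
\theta'\in R_i(r+D\|\theta-\theta'\|_1).
\end{equation}
Assume $\theta'\ne\theta$, and put
$s=\sum_j(\theta_j-\theta'_j)_+=\sum_j(\theta'_j-\theta_j)_+$. In a plan for
$\theta$, multiply column $j$ by $\theta'_j/\theta_j$ whenever
$\theta'_j<\theta_j$. This removes a mass $\rho_m$ from row $m$, with
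$\sum_m\rho_m=s$. Add $\rho_m(\theta'_j-\theta_j)_+/s$ to each entry $(m,j)$. The
result is a plan for $\theta'$, and the cost has grown by at most $Ds$. This
proves \eqref{E:stable}.

(i) Cover the compact set $R_i(\ep_1+\eps)$ by finitely many total variation
balls, or rational interval row sets, that meet it and have
$\|\cdot\|_1$-diameter at most $\eps/D$. By \eqref{E:stable}, their union
satisfies \eqref{E:between}.

(ii) Fix $\hat w$. The points $y_{im}$ then stay in a bounded set, so one $D$
serves all partitions. Let $p(x,\cdot)$ be the density of $F(x,w)$, and put
\[
g_\eta(y)=\sup\{|p(x,y)-p(x',y)|:x,x'\in\overline\W,\ |x-x'|\le\eta\}.
\]
The function $p$ is continuous, and $p(x,y)\le Ce^{-c|y|^2}$ for
$x\in\overline\W$, with constants $C,c>0$. By dominated convergence,
$\int g_\eta\to0$ as $\eta\to0$. Choose the mesh $\eta$ so small that also
$D\int g_\eta\le\eps$.

As the bounds for entry $(i,j)$, take the infimum and supremum of
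$\PP[F(x,w)\in q_j]$ over $x\in q_i$. This IMC is sound. The widths of the
intervals in row $i$ sum to at most $\int g_\eta$. Each of its rows is therefore
within $\eps/D$ of the row produced from $c_i$, which lies in $R_i(\eps)$. By
\eqref{E:stable} the row lies in $R_i(2\eps)$, and
Proposition~\ref{prop:complete} gives the second relation.
\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Example \ref{ex:imc}.}
Suppose that an IMC satisfies \eqref{E:main}. The faces of the boxes meet the
diagonal $x_1=x_2$ in finitely many points. Some box $q_i$ therefore contains a
point $x^+$ above the diagonal and a point $x^-$ below it. Let $\theta^\pm$ be
their unperturbed rows, and let $p=\PP[0\le w<1]$. The row $\theta^+$ gives mass
$p$ to each upper quadrant and none to the lower ones. For $\theta^-$ the roles
are reversed. Both give mass $1-2p$ to $\Delta$.

Let $\theta$ agree with $\theta^+$ on the upper right quadrant, with $\theta^-$
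on the lower right quadrant, and with both on $\Delta$. Let it vanish on the left
half $H=[-1,0)\times[-1,1)$. Then $\theta$ is a probability vector, and each of
its entries equals the corresponding entry of $\theta^+$ or of $\theta^-$. The
$i$th interval row set contains $\theta^\pm$, so it contains $\theta$.

To reproduce $\theta$ from $x^+$, the perturbation must move $F(x^+,w)$ out of
$H$ almost surely. The second coordinate of $F(x^+,w)$ lies in $(0,1/2)$. With
$\varphi$ the standard Gaussian density, it follows that
\[
\ep_2\ge\E\operatorname{dist}(F(x^+,w),H^c)
=\int_{-1}^0\min(-u,1+u)\,\varphi(u)\,du\ge\frac{\varphi(1)}4>0.06,
\]
a contradiction. \hfill$\blacksquare$

\end{document}
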